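# Hybrid Local and Centralized Federated Learning on Smooth Strongly Convex Losses: Rates From Mean and Quartile Dissimilarity

Claude

*Autonomous unpublished manuscript*

***Abstract*—In hybrid federated learning (FL), some client-devices train locally, while the others send their data to the server. Huang *et al.* analyzed this scheme and obtained a contraction constant of order at most $\kappa^{-3}$, where $\kappa=L/\gamma$ is the condition number. The best later guarantees for gradient-corrected local training depend on the root-mean-square dissimilarity $\Delta_2$ of the local curvatures, or on the dissimilarity of one fixed party. We show that weaker measures suffice. We assume $L$-smooth and $\gamma$-strongly convex losses, full participation, and exact gradients at each broadcast model. The local steps use mini-batches, and the rates hold down to an explicit noise floor. First, with one relaxation weight in the aggregation and enough local steps, $O((1+\Delta_1/\gamma)\log(1/\varepsilon))$ rounds suffice, where $\Delta_1\le\Delta_2$ is the mean dissimilarity. If a share $q$ of the data stays on the devices, then $\Delta_1\le2qL$, whereas $\Delta_2$ can be of order $\sqrt q\,L$. A quadratic example shows that no lower moment can replace the mean for this iteration. Second, geometric-median aggregation with momentum needs $O(\sqrt{1+\Delta_Q/\gamma}\log(1/\varepsilon)+\log\kappa)$ rounds in expectation, again with enough local steps. Here $\Delta_Q\le4\Delta_1$ disregards the most dissimilar quarter of the data, which may differ for every pair of models.**

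***Index Terms*—Federated learning, hybrid training, second-order similarity, communication complexity.**

## I. Introduction

Federated learning (FL) trains a common model on data held by many client-devices (CDs). Over wireless links, every communication round adds latency. Huang *et al.* [1] proposed to let the CDs without privacy concerns offload their data to the server, which then trains alongside the remaining CDs. Their resource allocation rests on a convergence bound [1, Theorem 1] for a mini-batch version of DANE [2].

For $L$-smooth and $\gamma$-strongly convex losses, that bound requires order $\kappa^3\log(1/\varepsilon)$ rounds, where $\kappa=L/\gamma$, even if nearly all data are offloaded. Better guarantees are now known for related methods. They depend on the root-mean-square dissimilarity $\Delta_2$ of the local curvatures [3], [4], [5], or on the dissimilarity of one designated party [6].

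Hybrid training exposes a weakness of $\Delta_2$. If a share $q$ of the data stays on the devices, the root mean square can be of order $\sqrt q\,L$, although the mean is at most $2qL$. Two difficulties arise in exploiting this gap.

- *Aggregation error:* The existing analyses bound the error of model averaging by the Cauchy–Schwarz inequality, which produces a second moment.
- *Changing outliers:* The dissimilar parties may change along the training trajectory, so they cannot be removed in advance.

We resolve both difficulties for smooth and strongly convex losses, with full participation and exact gradients at the broadcast model. Our contributions are the following.

- *Convergence under mean dissimilarity:* We prove an aggregation inequality that involves only the mean dissimilarity $\Delta_1$. With a relaxed aggregation step, it gives a bound of the same form as that of [1], for every number of local steps and for learning rates up to half of the limit in [1] (Theorem 1). With enough local steps, $O((1+q\kappa)\log(1/\varepsilon))$ rounds suffice.
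- *Acceleration under quartile dissimilarity:* We give an accelerated algorithm that only requires parties holding three quarters of the data to be similar to the global loss at each pair of models (Theorem 2). With enough local steps, its expected round count recovers those of [4] and [6] up to an additive $O(\log\kappa)$, and it can be polynomially smaller than both.
- *Tightness:* Once the local runs are long enough, no tuning of the two scalar weights in the averaging iteration improves the contraction constant of Theorem 1 by more than an absolute factor in the worst case (Proposition 2).

Section II discusses earlier work. Section III gives the model and the analysis of averaging, and Section IV the accelerated algorithm. Section V treats tightness, and Section VI concludes.

## II. Related Studies

We group the relevant work by topic.

- *Hybrid FL:* Combinations of centralized and federated training are studied in [1], [8], [9]. In the bound of [1], offloading helps only by enlarging the mini-batch at the server.
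- *FL without similarity:* For DANE without a proximal term, the general analysis in [2] gives a contraction constant of order $\kappa^{-3}$. Inexact variants for wireless networks appear in [10], [11]. SCAFFOLD [12] and FedLin [13] need order $\kappa\log(1/\varepsilon)$ rounds, with learning rates that shrink with the number of local steps. FedSplit [14], ProxSkip [15] and accelerated mini-batch SGD [16] replace $\kappa$ by $\sqrt\kappa$.
- *FL under similarity:* Yuan and Li [17] identified averaging as an obstacle in the analysis of DANE, and let only the server train. Kovalev *et al.* [6] obtained the accelerated rate for that architecture. With averaging, Jiang *et al.* proved the orders $\Delta_2/\gamma$ [3] and $\sqrt{\Delta_2/\gamma}$ [4]. Tovmasyan *et al.* [5] proved linear dependence on $\Delta_2$ for SCAFFOLD on convex losses, without requiring exact gradients. Their matching lower bounds concern classes defined by $\Delta_2$ alone. Arjevani and Shamir [7] gave lower bounds for a broad class of span-based methods.
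- *Tools used here:* Our local analysis uses suffix averaging [18], as does [5]. Comparing functions through their gradient norms along a gradient flow is an idea from [19]. The view of DANE as an inexact proximal step appears in [20], and the Moreau envelope serves as a potential in [21]. Theorem 2 draws on the geometric median [22], [23], randomized telescoping [24] as applied to proximal points in [25], [26], and acceleration under multiplicative noise [27].

To our knowledge, the rates of [3], [4] have not previously been obtained under a first-moment or quantile condition.

## III. System Model and Convergence Analysis

### A. Hybrid Training Model

There are $K$ CDs. CD $k$ has $D_k$ samples and a loss $F_k:\mathbb R^d\to\mathbb R$. It sets $x_k=1$ if it offloads its data, and $x_k=0$ otherwise. The server then has $D_0=\sum_{k=1}^Kx_kD_k$ samples and the loss $F_0=\sum_{k=1}^Kx_kD_kF_k/D_0$.

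A *party* is a CD with $x_k=0$, or the server if $D_0>0$. There are $N$ parties, and sums over $k$ range over them from now on. With $D=\sum_kD_k$ and $w_k=D_k/D$, the global loss is

$$F=\sum_kw_kF_k. \tag{1}$$

It does not depend on the selections $x_k$. We write $g^*$ for its minimizer, $F^*=F(g^*)$, and $\mu=F(g^0)-F^*$ for the gap at the initial model $g^0$. The share of data left on the devices is $q=1-D_0/D$.

### B. FL Training Process

A *round* consists of one exchange of gradients and one exchange of models. Given the global model $g^n$, the parties exchange exact gradients and form

$$\Omega_k(v)=F_k(g^n+v)-F_k(g^n)-\langle\nabla F_k(g^n)-\beta\nabla F(g^n),v\rangle. \tag{2}$$

Each party takes $m$ mini-batch steps from $v_k^0=0$, and the server aggregates the results:

$$v_k^{j+1}=v_k^j-\delta\,\tilde\nabla\Omega_k(v_k^j),\qquad g^{n+1}=g^n+\alpha\sum_kw_kv_k^m. \tag{3}$$

The iteration of [1] is the case $\alpha=1$. We use the first two assumptions of [1], and do not need its non-IID parameter $\Gamma$.

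*Assumption 1:* Each $F_k$ is $\gamma$-strongly convex and has an $L$-Lipschitz gradient.

*Assumption 2:* Conditionally on the past, the mini-batch gradient of the local objective $\Omega_k$ is unbiased, and

$$\mathbb E\|\tilde\nabla\Omega_k(v)-\nabla\Omega_k(v)\|^2\le\frac{\rho_1\|\nabla\Omega_k(v)\|^2+\sigma_F^2}{\vartheta D_k}, \tag{4}$$

where $\vartheta D_k$ is the mini-batch size.

We abbreviate

$$\rho=\frac{\rho_1}{\vartheta\min_kD_k},\qquad\sigma_k^2=\frac{\sigma_F^2}{\vartheta D_k},\qquad\sigma^2=\sum_kw_k\sigma_k^2=\frac{N\sigma_F^2}{\vartheta D}.$$

For $\delta\le1/L$, let $\eta=1-\delta\gamma$. The effective length of a local run is $\varphi=\delta\sum_{j<m}\eta^j=(1-\eta^m)/\gamma$. It satisfies

$$\varphi\le\min\{m\delta,1/\gamma\},\qquad\frac1{\gamma\varphi}\le1+\frac1{m\delta\gamma}. \tag{5}$$

### C. Measures of Dissimilarity

For two models $y$ and $z$, let

$$r_k(y,z)=\nabla F_k(y)-\nabla F_k(z)-\big(\nabla F(y)-\nabla F(z)\big).$$

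Then $\sum_kw_kr_k(y,z)=0$. For $p>0$, define

$$\Delta_p=\sup_{y\ne z}\frac{\big(\sum_kw_k\|r_k(y,z)\|^p\big)^{1/p}}{\|y-z\|}. \tag{6}$$

For equal weights, $\Delta_2$ is the averaged similarity constant of [3], [4], [5].

Next, fix a probability vector $\pi$ on the parties, with $\pi=w$ unless stated otherwise. The *quartile dissimilarity* $\Delta_Q$ is the least $\Delta$ such that, for every $y$ and $z$, the parties with $\|r_k(y,z)\|\le\Delta\|y-z\|$ have $\pi$-weight at least $3/4$. For $\pi=w$, the inequalities of Markov and Jensen give

$$\Delta_Q\le4\Delta_1\le4\Delta_2. \tag{7}$$

The next lemma shows that these constants are finite under Assumption 1, so they add no assumption.

*Lemma 1:* Under Assumption 1, $\|r_k(y,z)\|\le(1-w_k)(L-\gamma)\|y-z\|$. Hence

$$\Delta_1\le(L-\gamma)\Big(1-\sum_kw_k^2\Big)\le2q(L-\gamma). \tag{8}$$

Moreover, none of $\Delta_1$, $\rho$ and $\sigma^2$ increases when one more CD offloads its data.

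*Proof:* The function $F_k-\frac{L+\gamma}4\|\cdot\|^2$ has a $\frac{L-\gamma}2$-Lipschitz gradient. Thus the vectors $a_k=\nabla F_k(y)-\nabla F_k(z)$ lie in a common ball of diameter $(L-\gamma)\|y-z\|$. The bounds follow from $r_k=\sum_{l\ne k}w_l(a_k-a_l)$ and $\sum_kw_k^2\ge(1-q)^2$.

Offloading CD $k$ replaces $w_0\|r_0\|+w_k\|r_k\|$ by $\|w_0r_0+w_kr_k\|$. It also cannot increase $N$ or decrease $\min_kD_k$. ■

### D. Convergence With Model Averaging

The following inequality takes the place of the Cauchy–Schwarz step in earlier analyses.

*Lemma 2:* Let Assumption 1 hold. Fix $g\in\mathbb R^d$ and $\lambda>0$, and set

$$\Psi_k(v)=F_k(g+v)-F_k(g)-\langle\nabla F_k(g),v\rangle+\frac\lambda2\|v\|^2,\qquad\Psi=\sum_kw_k\Psi_k.$$

If $0<\alpha\le(1+\Delta_1/(2\lambda))^{-1}$, then for all vectors $v_k$,

$$\Psi\Big(\alpha\sum_kw_kv_k\Big)\le\alpha\sum_kw_k\Psi_k(v_k). \tag{9}$$

*Proof:* See Appendix A. ■

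*Theorem 1:* Let Assumptions 1 and 2 hold. Run (2)–(3) with any $m\ge1$ and

$$\beta=1,\qquad0<\delta\le\frac1{L(1+\rho)},\qquad0<\alpha\le\frac1{2+\varphi\Delta_1}.$$

Then, for every $n$,

$$\mathbb EF(g^n)-F^*\le(1-C_1)^n\mu+C_2\frac{1-(1-C_1)^n}{C_1}, \tag{10}$$

where

$$C_1=\frac{\alpha\gamma\varphi}4,\qquad C_2=\alpha\ell\delta\sigma^2,\qquad\ell=3+\min\{\ln(1+m\delta L),\,L\varphi\}. \tag{11}$$

*Proof:* See Appendix B. ■

For the largest admissible $\alpha$,

$$\frac1{C_1}=\underbrace{\frac8{1-\eta^m}}_{\text{local training}}+\underbrace{\frac{4\Delta_1}\gamma}_{\text{dissimilarity}}.$$

Thus more local steps never worsen the contraction constant. By Lemma 1, more offloading never worsens this constant or the noise floor $C_2/C_1$.

Two remarks are needed for the comparison with [1, Theorem 1]. First, its printed bound tends to $-\Gamma$ when $\sigma_F=0$, so it cannot hold literally for $\Gamma>0$. We therefore compare contraction constants. Second, its proof discards terms with the factor $L-\gamma/\beta$, which requires $\beta\le1/\kappa$. Its constant is then at most $\gamma\varphi/(2\kappa^3)$. Since $\varphi\Delta_1\le\kappa-1$, the constant above is at least $\gamma\varphi/(4(1+\kappa))$. The ratio is at least $\kappa^2/4$, and it reaches order $\kappa^3$ when $q\kappa\le1$.

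*Corollary 1:* Let Assumptions 1 and 2 hold, and let $\Delta\ge\Delta_1$, $\mu>0$ and $0<\varepsilon<1$. Choose $\beta=1$, $\alpha=1/3$, $\delta=1/(m(\Delta+\gamma))$ and

$$m\ge\max\Big\{\frac{(1+\rho)L}{\Delta+\gamma},\ \frac{16(3+\ln(1+\kappa))\sigma^2}{\gamma\varepsilon\mu}\Big\}.$$

Then $\mathbb EF(g^n)-F^*\le\varepsilon\mu$ for $n\ge12(2+\Delta/\gamma)\ln(2/\varepsilon)$. In particular, the choice $\Delta=2qL$ gives this accuracy for $n\ge24(1+q\kappa)\ln(2/\varepsilon)$.

*Proof:* We have $\varphi\Delta_1\le1$ and $m\delta L\le\kappa$. By (5), $1/C_1\le12(2+\Delta/\gamma)$ and $C_2/C_1\le8\ell\sigma^2/(\gamma m)\le\varepsilon\mu/2$. ■

The unrelaxed iteration of [1] is also governed by $\Delta_1$, if the noise is additive and the local runs are not too long.

*Proposition 1:* Let Assumptions 1 and 2 hold with $\rho_1=0$. If $\alpha=\beta=1$, $0<\delta\le1/L$ and $\varphi\Delta_1\le1/8$, then

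$$\mathbb EF(g^n)-F^*\le(2+L\varphi)\Big[\Big(1-\frac{\gamma\varphi}{12}\Big)^n\mu+\frac{24\delta\sigma^2}{\gamma\varphi}\Big].$$

*Proof:* See Appendix C. ■

## IV. Proposed Accelerated Algorithm

### A. Median Rounds

For $\lambda>0$, define the Moreau envelope

$$M(y)=\min_z\Big\{F(z)+\frac\lambda2\|z-y\|^2\Big\},$$

and let $P(y)$ be the minimizer. We use the following standard facts. The function $M$ is $\frac{\gamma\lambda}{\gamma+\lambda}$-strongly convex, and its gradient $\nabla M(y)=\lambda(y-P(y))$ is $\lambda$-Lipschitz. Also $M\le F$, and $M$ attains its minimum $F^*$ at $g^*$.

Fix $\Delta\ge\Delta_Q$, and set

$$\lambda=\gamma+20\Delta,\qquad m\ge9(1+\rho)\Big(1+\frac L\lambda\Big),\qquad\delta=\frac9{m\lambda},\qquad s=\frac{16}{\sqrt m}\sum_k\pi_k\sigma_k. \tag{12}$$

A *median round* with center $y$ maps a model $z$ to a model $z^+$. The parties exchange exact gradients at $z$. Party $k$ then starts at $z$ and takes $m$ mini-batch steps with learning rate $\delta$ on

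$$\Omega_k(u)=F_k(u)+\langle\nabla F(z)-\nabla F_k(z),u\rangle+\frac\lambda2\|u-y\|^2, \tag{13}$$

ending at $u_k$. The server chooses the geometric median $z^+\in\arg\min_u\sum_k\pi_k\|u-u_k\|$. In this section, Assumption 2 refers to the objectives (13).

*Lemma 3:* Let Assumptions 1 and 2 and (12) hold. Let $z^0=y,z^1,\dots$ be generated by median rounds with center $y$. Then

$$\lambda\big(\mathbb E\|z^j-P(y)\|^2\big)^{1/2}\le4^{-j}\|\nabla M(y)\|+s. \tag{14}$$

*Proof:* Put $p=P(y)$ and condition on the current model $z$. The set $\mathcal G=\{k:\|r_k(p,z)\|\le\Delta\|z-p\|\}$ is then fixed, and has $\pi$-weight at least $3/4$.

Let $u_k^*$ minimize (13). Since $\nabla F(p)+\lambda(p-y)=0$, we have $\nabla\Omega_k(p)=r_k(p,z)$. Strong convexity gives $\|u_k^*-p\|\le\|z-p\|/20$ for $k\in\mathcal G$.

By (12), $\delta(1+\rho)(L+\lambda)\le1$. Cocoercivity and strong convexity show that one local step from $u$ to $u^+$ satisfies

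$$\mathbb E\|u^+-u_k^*\|^2\le\|u-u_k^*\|^2-\delta\langle\nabla\Omega_k(u),u-u_k^*\rangle+\delta^2\sigma_k^2\le(1-\delta\lambda)\|u-u_k^*\|^2+\delta^2\sigma_k^2.$$

Hence $\mathbb E\|u_k-u_k^*\|^2\le e^{-9}\|z-u_k^*\|^2+9\sigma_k^2/(m\lambda^2)$. As $\frac1{20}+\frac{21}{20}e^{-4.5}<\frac1{16}$, we get

$$\big(\mathbb E\|u_k-p\|^2\big)^{1/2}\le\frac{\|z-p\|}{16}+\frac{3\sigma_k}{\lambda\sqrt m},\qquad k\in\mathcal G.$$

Optimality of $z^+$ gives $\sum_k\pi_k(\|z^+-u_k\|-\|p-u_k\|)\le0$. The difference in parentheses is at least $\|z^+-p\|-2\|u_k-p\|$ for $k\in\mathcal G$, and at least $-\|z^+-p\|$ otherwise. Therefore

$$\|z^+-p\|\le4\sum_{k\in\mathcal G}\pi_k\|u_k-p\|.$$

By Minkowski's inequality, the left side $e_j$ of (14) satisfies $e_{j+1}\le e_j/4+3s/4$. Since $e_0=\|\nabla M(y)\|$, the claim follows. ■

### B. Momentum With a Random Number of Median Rounds

Median rounds estimate $\nabla M$, but a momentum method needs the bias of the estimate to be small. Algorithm 1 achieves this with at most two rounds per iteration on average.

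**Algorithm 1: Accelerated Hybrid FL With Median Aggregation.**

**Input:** $g^0$, the number $n$ of iterations, and the parameters (12).

1. Set $\theta=\frac1{32}\sqrt{\gamma/\lambda}$, $J=\lceil\log_{16}(1/\theta)\rceil$, $J'=\lceil\log_{16}(1+L/\lambda)\rceil$ and $c^0=g^0$.
2. For $t=0,\dots,n-1$, perform Steps 3 to 5.
3. Set $y=(g^t+\theta c^t)/(1+\theta)$. Independently draw $I\in\{1,\dots,J\}$ with $\Pr(I\ge j)=2^{1-j}$.
4. Run $I$ median rounds with center $y$ from $z^0=y$. Set $h=\lambda\sum_{j=1}^I2^{j-1}(z^{j-1}-z^j)$.
5. Set $g^{t+1}=y-h/(16\lambda)$ and $c^{t+1}=(1-\theta)c^t+\theta y-4\theta h/\gamma$.

**Output:** the model $\hat g$ obtained from $g^n$ by $J'$ median rounds with center $g^n$.

*Theorem 2:* Let Assumptions 1 and 2 hold, the latter for the objectives (13). For any probability vector $\pi$ and any $\Delta\ge\Delta_Q$, Algorithm 1 uses at most $2n+J'$ rounds in expectation, and

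$$\mathbb EF(\hat g)-F^*\le5\Big(1-\frac1{64\sqrt{1+20\Delta/\gamma}}\Big)^n\mu+\Big(\frac{336}\gamma+\frac{2L}{\lambda^2}\Big)s^2. \tag{15}$$

*Proof:* See Appendix D. ■

### C. Complexity Analysis

The last term of (15) is proportional to $1/m$. Take $\Delta=\Delta_Q$, $\varepsilon\le1/2$ and $m$ large enough. Then an expected gap of $\varepsilon\mu$ costs

$$O\Big(\sqrt{1+\Delta_Q/\gamma}\,\log(1/\varepsilon)+\log\kappa\Big) \tag{16}$$

rounds in expectation.

Apart from the additive logarithm, (16) contains two known rates. For $\pi=w$, inequality (7) gives the rate of [4]. If $\pi$ is concentrated on the server, then $\Delta_Q$ is the server's own dissimilarity, and we obtain the rate of [6].

For quadratic losses whose Hessians differ by at most $\Delta$, where $\gamma\ll\Delta\le L$, span-based methods need $\Omega(\sqrt{\Delta/\gamma}\log(1/\varepsilon))$ rounds in high dimension [7, Theorem 1]. Such losses have $\Delta_Q\le\Delta$, so the main term of (16) matches the order of that lower bound.

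## V. Tightness and Comparisons

### A. Averaging Requires the First Moment

Consider a server and two CDs with weights $(1-q,q/2,q/2)$, where $0<q<1$, and with losses on $\mathbb R^3$ given by

$$F_k(g)=\tfrac12\big(\gamma g_1^2+a_kg_2^2+Lg_3^2\big),\qquad(a_0,a_1,a_2)=\Big(\frac{L+\gamma}2,\gamma,L\Big). \tag{17}$$

Here $\Delta_p=q^{1/p}(L-\gamma)/2$, so $\Delta_1=\sqrt q\,\Delta_2$.

*Proposition 2:* Run (2)–(3) on (17) from $g^0=(1,1,1)$, with exact local gradients, $\delta\le1/L$, $m\delta L\ge1$ and any constants $\alpha,\beta>0$. Suppose that $F(g^n)-F^*\le A(1-C)^n$ for all $n$, with $A<\infty$ and $0<C<1$. Then

$$C\le\frac{8\gamma\varphi}{\max\{1,\varphi\Delta_1\}}.$$

*Proof:* A round multiplies a coordinate with local curvatures $b_k$ by $1-\alpha\beta H$, where

$$H=\Big(\sum_kw_kb_k\Big)\sum_kw_k\frac{1-(1-\delta b_k)^m}{b_k}.$$

The square of each multiplier must be at most $1-C$. The third coordinate has $H\ge1-e^{-1}>1/2$, and the second has $H\ge\frac{L+\gamma}2\cdot\frac{q\varphi}2\ge\varphi\Delta_1/2$. Hence $\alpha\beta<4/\max\{1,\varphi\Delta_1\}$. The first coordinate has $H=\gamma\varphi$, which gives $C\le2\alpha\beta\gamma\varphi$. ■

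This upper limit is within a factor of $96$ of the best $C_1$ in Theorem 1. For $p<1$, we can make $\varphi\Delta_1/(1+\varphi\Delta_p)$ arbitrarily large by taking $q$ small and then $\kappa$ and $m$ large. Thus $\Delta_p$ cannot replace $\Delta_1$ in Theorem 1, even with different absolute constants.

### B. Outliers That Change With the Model

In (17), one could let only the server train. The next example has no such remedy. Let $K\ge16$ be even, with equal weights and no offloading. Let $\psi$ be a $C^2$ function supported in $[-1,1]$ with $\max|\psi''|=1$, and let $f$ be any loss satisfying Assumption 1. For $g=(t,g')$, set

$$F_k(g)=f(g')+\frac{L+\gamma}4t^2+(-1)^k\frac{L-\gamma}2\psi\big(t-3\lceil k/2\rceil\big).$$

Assumption 1 holds, and the last terms cancel in $F$. At any pair of models, at most four of the $r_k$ are nonzero. Hence $\Delta_Q=0$ and $\Delta_1\le2(L-\gamma)/K$.

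However, every single party has dissimilarity $(L-\gamma)/2$. Under any reweighting of the parties, some pair $\{2i-1,2i\}$ has weight at least $2/K$, so the root-mean-square dissimilarity is at least $(L-\gamma)/\sqrt{2K}$.

For fixed $K$, the bounds of [4], [6] are therefore of order $\sqrt\kappa\log(1/\varepsilon)$, while (16) is $O(\log(\kappa/\varepsilon))$. For $K$ of order $\kappa$, those bounds are at least of order $\kappa^{1/4}\log(1/\varepsilon)$, while Corollary 1 already gives $O(\log(1/\varepsilon))$.

### C. Summary of Guarantees

Table I lists the order of the coefficient of $\log(1/\varepsilon)$ in each round bound, with enough local steps. We write $\Delta^{\rm ser}$ for the server's own dissimilarity.

TABLE I. ROUND COMPLEXITIES.

| Result | In general | In terms of the local share $q$ |
|---|---|---|
| Huang *et al.* [1] | $\kappa^3$ | $\kappa^3$ |
| FedSplit, ProxSkip [14], [15] | $\sqrt\kappa$ | $\sqrt\kappa$ |
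| DANE+ [3] | $1+\Delta_2/\gamma$ | $1+\sqrt q\,\kappa$ |
| **Theorem 1** | $1+\Delta_1/\gamma$ | $1+q\kappa$ |
| Acc-S-DANE [4] | $\sqrt{1+\Delta_2/\gamma}$ | $\sqrt{1+\sqrt q\,\kappa}$ |
| Gradient sliding [6] | $\sqrt{1+\Delta^{\rm ser}/\gamma}$ | $\sqrt{1+q\kappa}$ |
| **Theorem 2** (in expectation) | $\sqrt{1+\Delta_Q/\gamma}$ | $\sqrt{1+q\kappa}$ |

## VI. Conclusion

For smooth and strongly convex losses with full participation, we have shown that the mean dissimilarity controls hybrid FL with relaxed averaging. Median aggregation gives the accelerated rate under the weaker quartile condition. Both results require exact gradients at the broadcast models and an upper bound on the dissimilarity, which Lemma 1 always supplies. We do not claim that the noise floors or the numerical constants are optimal. In particular, the floors lack the linear speed-up of mini-batch SGD [16]. Natural next steps are to allow mini-batch gradients at the broadcast model, and to use Corollary 1 as the convergence constraint in latency minimization.

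## Appendix A
## Proof of Lemma 2

The functions $\Psi_k$ and $\Psi$ are $\lambda$-strongly convex and $(L+\lambda)$-smooth, with minimum value $0$ at the origin. Their convex conjugates $\Psi_k^*$ and $\Psi^*$ are therefore smooth and strongly convex, also with minimum value $0$ at the origin. Put $\Phi=\sum_kw_k\Psi_k^*$.

*Gradients.* Fix $p\in\mathbb R^d$, and let $u=\nabla\Psi^*(p)$ and $u_k=\nabla\Psi_k^*(p)$. Then $\nabla\Psi_k(u_k)=p=\nabla\Psi(u)$, so

$$\nabla\Psi_k(u)-\nabla\Psi_k(u_k)=r_k(g+u,g)=:r_k.$$

Strong convexity gives $\lambda\|u-u_k\|^2\le\langle r_k,u-u_k\rangle$. Equivalently,

$$\Big\|u_k-u+\frac{r_k}{2\lambda}\Big\|\le\frac{\|r_k\|}{2\lambda}.$$

Averaging and using $\sum_kw_kr_k=0$, we get $\|\sum_kw_ku_k-u\|\le\Delta_1\|u\|/(2\lambda)$. Thus $\alpha\|\nabla\Phi(p)\|\le\|\nabla\Psi^*(p)\|$ for every $p$.

*Values.* Let $p(t)$ solve $\dot p=-\nabla\Psi^*(p)$ from any initial point. Strong convexity gives $p(t)\to0$. Integrating along this curve,

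$$\alpha\Phi(p(0))=\int_0^\infty\alpha\langle\nabla\Phi,\nabla\Psi^*\rangle\,dt\le\int_0^\infty\|\nabla\Psi^*\|^2dt=\Psi^*(p(0)).$$

Hence $\alpha\Phi\le\Psi^*$ everywhere.

*Duality.* Let $\bar v=\sum_kw_kv_k$ and $p=\nabla\Psi(\alpha\bar v)$. By the Fenchel–Young inequality,

$$\Psi(\alpha\bar v)=\alpha\langle p,\bar v\rangle-\Psi^*(p)\le\alpha\sum_kw_k\big(\langle p,v_k\rangle-\Psi_k^*(p)\big)\le\alpha\sum_kw_k\Psi_k(v_k).\qquad■$$

## Appendix B
## Proof of Theorem 1

We condition on $g^n=g$ and first study one local run. Let $\chi=1+\rho\delta\eta^{m-1}/\varphi$.

*Lemma 4:* Let Assumptions 1 and 2 hold, and let $\delta\le1/(L(1+\rho))$. Then

$$\mathbb E\Omega_k(v_k^m)\le\gamma\varphi\min\Omega_k+\tfrac12L\varphi\delta\sigma_k^2, \tag{18}$$

and for every fixed $u$,

$$\chi\,\mathbb E\Omega_k(v_k^m)+\frac{\mathbb E\|v_k^m-u\|^2}{2\varphi}\le\Omega_k(u)+\frac{\eta^m\|u\|^2}{2\varphi}+\ell\delta\sigma_k^2. \tag{19}$$

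*Proof:* Drop the index $k$ from $\Omega$ and $v$. Write $\xi=\delta\sigma_k^2$ and $a_j=\mathbb E\Omega(v^j)$, so that $a_0=0$. Smoothness, (4) and $\delta L(1+\rho)\le1$ give

$$a_{j+1}\le a_j-\frac\delta2\mathbb E\|\nabla\Omega(v^j)\|^2+\frac{L\delta\xi}2. \tag{20}$$

If $u$ is determined by the history up to $v^j$, strong convexity gives

$$\mathbb E\|v^{j+1}-u\|^2\le\eta\,\mathbb E\|v^j-u\|^2-2\delta\big(a_j-\mathbb E\Omega(u)\big)+\delta^2(1+\rho)\mathbb E\|\nabla\Omega(v^j)\|^2+\delta\xi.$$

Adding $2\delta(1+\rho)$ times (20) cancels the gradient terms:

$$2\delta\big[(1+\rho)a_{j+1}-\rho a_j-\mathbb E\Omega(u)\big]+\mathbb E\|v^{j+1}-u\|^2\le\eta\,\mathbb E\|v^j-u\|^2+2\delta\xi. \tag{21}$$

Using $\|\nabla\Omega\|^2\ge2\gamma(\Omega-\min\Omega)$ in (20) and iterating, we obtain

$$a_m-\min\Omega\le\eta^{m-j}(a_j-\min\Omega)+L\varphi\xi/2.$$

The case $j=0$ is (18). For every $j\le m$, we also get $a_m\le a_j+L\varphi\xi/2$.

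For a second bound on $a_m-a_j$, define

$$T_t=\frac1{t+\rho}\Big(\rho a_m+\sum_{j=m-t+1}^ma_j\Big),\qquad1\le t\le m.$$

Summing (21) over $j=m-t,\dots,m-1$ with $u=v^{m-t}$ yields $T_t\le a_{m-t}+\xi$. For $t<m$, we have $(t+1+\rho)T_{t+1}=(t+\rho)T_t+a_{m-t}$, and hence $T_t\le T_{t+1}+\xi/(t+1)$.

For $t\le\lceil1/(\delta L)\rceil$, inequality (20) gives $a_m\le T_t+\xi/2$. Summing the harmonic terms beyond this index gives $a_m\le a_{m-t}+(\frac32+\ln(1+m\delta L))\xi$ for all $t\le m$. The two bounds together imply

$$a_m\le a_j+(\ell-1)\xi,\qquad0\le j\le m. \tag{22}$$

Now fix $u$, multiply (21) by $\eta^{m-1-j}/(2\varphi)$, and sum over $j<m$. Since $a_0=0$,

$$\sum_{j=1}^mb_ja_j+\frac{\mathbb E\|v^m-u\|^2}{2\varphi}\le\Omega(u)+\frac{\eta^m\|u\|^2}{2\varphi}+\xi,$$

where $b_m=(1+\rho)\delta/\varphi$ and $b_j=\frac\delta\varphi\eta^{m-1-j}(1-\delta\gamma(1+\rho))\ge0$ for $1\le j<m$. These coefficients sum to $\chi$, and those with $j<m$ sum to at most $1$. Thus (22) gives (19). ■

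We now prove the theorem. Put

$$E=F(g)-F^*,\qquad\nu=\ell\delta\sigma^2,\qquad\Pi=-\sum_kw_k\mathbb E\Omega_k(v_k^m).$$

As $\beta=1$, we have $\sum_kw_k\Omega_k(u)=F(g+u)-F(g)$. We claim that

$$\Pi\ge\tfrac12\gamma\varphi E-\nu. \tag{23}$$

Suppose first that $\chi\le2$, and take $u=\gamma\varphi(g^*-g)$. Strong convexity and $\eta^m=1-\gamma\varphi$ give

$$F(g+u)-F(g)+\frac{\eta^m\|u\|^2}{2\varphi}\le-\gamma\varphi E.$$

Averaging (19) then gives $\chi\Pi\ge\gamma\varphi E-\nu$, which implies (23). If $\chi>2$, then $L\varphi<L\rho\delta\le1$. In this case (23) follows from (18), because $\sum_kw_k\min\Omega_k\le-E$.

Next, averaging (19) with $u=0$ gives

$$\frac1{2\varphi}\sum_kw_k\mathbb E\|v_k^m\|^2\le\chi\Pi+\nu. \tag{24}$$

We apply Lemma 2 with $\lambda=1/(2\chi\varphi)$. Its condition on $\alpha$ holds, because $\Delta_1\le L$ implies

$$1+\chi\varphi\Delta_1\le1+(\varphi+\rho\delta)\Delta_1\le2+\varphi\Delta_1.$$

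Add $\alpha\langle\nabla F(g),\sum_kw_kv_k^m\rangle$ to both sides of (9), and drop the quadratic term on the left. This gives

$$F(g^{n+1})-F(g)\le\alpha\sum_kw_k\Big(\Omega_k(v_k^m)+\frac{\|v_k^m\|^2}{4\chi\varphi}\Big).$$

By (24) and (23), the expectation of the right side is at most $\alpha(\nu-\Pi)/2\le-\alpha\gamma\varphi E/4+\alpha\nu$. Thus $\mathbb EF(g^{n+1})-F^*\le(1-C_1)E+C_2$, and iteration gives (10). ■

## Appendix C
## Proof of Proposition 1

Smoothness and $\|\nabla F(p)\|^2\le2L(F(p)-F^*)$ give, for all $z$ and $p$,

$$F(z)-F^*\le2(F(p)-F^*)+L\|z-p\|^2. \tag{25}$$

Let $M$ and $P$ be as in Section IV-A, but with $\lambda=2/\varphi$. Then $M$ is $(2\gamma/3)$-strongly convex. Taking $p=P(z)$ in (25) shows that $F-F^*\le(2+L\varphi)(M-F^*)$.

Condition on $g^n=g$. Let $u^0=0,\dots,u^m$ be the exact gradient descent iterates for $\Omega(u)=F(g+u)-F(g)$ with learning rate $\delta$. Inequalities (19)–(21) apply to them with zero noise. The values $\Omega(u^j)$ are nonincreasing, so (21) with $u=u^m$ gives $\|u^j-u^m\|\le\|u^m\|$. Hence $\|u^j\|\le2\|u^m\|$.

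Put $u^*=P(g)-g$ and $S=\|u^*\|^2+\|u^m-u^*\|^2$. Then $\|u^m\|^2\le2S$, and (19) with $u=u^*$ gives

$$F(g+u^m)\le M(g)-S/(2\varphi).$$

Let $\hat v_k^j$ be the noise-free iterates of party $k$. The map $v\mapsto v-\delta\nabla\Omega_k(v)$ is $\eta$-Lipschitz, and $\nabla\Omega_k(u)-\nabla\Omega(u)=r_k(g+u,g)$. Induction on $j$ therefore yields

$$\sum_kw_k\|\hat v_k^m-u^m\|\le2\varphi\Delta_1\|u^m\|\le\tfrac14\|u^m\|,\qquad\mathbb E\|v_k^m-\hat v_k^m\|^2\le\delta\varphi\sigma_k^2.$$

Thus $\mathbb E\|g^{n+1}-g-u^m\|^2\le S/4+2\delta\varphi\sigma^2$. Using $g+u^m$ as a candidate in the definition of $M(g^{n+1})$, we get

$$\mathbb EM(g^{n+1})\le M(g)-S/(4\varphi)+2\delta\sigma^2.$$

Finally, $S\ge\varphi^2\|\nabla M(g)\|^2/4\ge\gamma\varphi^2(M(g)-F^*)/3$. Iterating from $M(g^0)-F^*\le\mu$ proves the claim. ■

## Appendix D
## Proof of Theorem 2

The round count follows from $\mathbb EI\le2$. For the error bound, condition on $(g^t,c^t)=(g,c)$, and write $G=\nabla M(y)$.

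*The gradient estimate.* For the analysis, continue the median rounds up to $z^J$, independently of $I$. Then $\mathbb Eh=\lambda(y-\mathbb Ez^J)$. By Lemma 3, the bias $B=\mathbb Eh-G$ satisfies

$$\|B\|^2\le2\cdot16^{-J}\|G\|^2+2s^2\le2\theta\|G\|^2+2s^2. \tag{26}$$

By Minkowski's inequality and Lemma 3,

$$(\mathbb E\|h\|^2)^{1/2}\le\sum_{j=1}^J2^{(j-1)/2}\big(5\cdot4^{-j}\|G\|+2s\big)\le2\|G\|+5\cdot2^{J/2}s.$$

Hence

$$\mathbb E\|h\|^2\le8\|G\|^2+50\cdot2^Js^2. \tag{27}$$

*One iteration.* Let $b=\gamma/4$. Since $\lambda\ge\gamma$, the function $M$ is $2b$-strongly convex. Define

$$V^t=M(g^t)-F^*+\frac b2\|c^t-g^*\|^2,\qquad\tilde c=(1-\theta)c+\theta y.$$

We expand $c^{t+1}=\tilde c-\theta h/b$ and apply Young's inequality to the term containing $B$. As $\theta^2/(2b)=1/(512\lambda)$, this gives

$$\frac b2\mathbb E\|c^{t+1}-g^*\|^2\le\Big(1+\frac\theta2\Big)\frac b2\|\tilde c-g^*\|^2-\theta\langle G,\tilde c-g^*\rangle+\frac{4\theta}\gamma\|B\|^2+\frac{\mathbb E\|h\|^2}{512\lambda}.$$

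By convexity, the first term on the right is at most $(1-\frac\theta2)\frac b2\|c-g^*\|^2+\theta b\|y-g^*\|^2$. Since $\theta(c-y)=y-g$,

$$\begin{aligned}
\theta\langle G,\tilde c-g^*\rangle&=\theta\langle G,y-g^*\rangle+(1-\theta)\langle G,y-g\rangle\\
&\ge M(y)-F^*-(1-\theta)(M(g)-F^*)+\theta b\|y-g^*\|^2.
\end{aligned}$$

Smoothness of $M$ and $|\langle G,B\rangle|\le\|G\|^2/4+\|B\|^2$ give

$$\mathbb EM(g^{t+1})\le M(y)-\frac{3\|G\|^2}{64\lambda}+\frac{\|B\|^2}{16\lambda}+\frac{\mathbb E\|h\|^2}{512\lambda}.$$

We add these estimates and use $1/\lambda=1024\theta^2/\gamma$ and $\theta\le1/32$:

$$\mathbb EV^{t+1}\le\Big(1-\frac\theta2\Big)V^t-\frac{3\|G\|^2}{64\lambda}+\frac{6\theta}\gamma\|B\|^2+\frac{\mathbb E\|h\|^2}{256\lambda}.$$

After inserting (26) and (27), the coefficient of $\|G\|^2/\lambda$ is $-\frac3{64}+\frac{12}{1024}+\frac1{32}<0$. The terms in $s^2$ sum to $(12+200\cdot2^J\theta)\theta s^2/\gamma$. This is at most $42\theta s^2/\gamma$, because $2^J\theta\le2\theta^{3/4}<0.15$. Since $V^0\le5\mu/4$, we obtain

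$$\mathbb EV^n\le\frac54\Big(1-\frac\theta2\Big)^n\mu+\frac{84s^2}\gamma. \tag{28}$$

*The output.* Condition on $g^n$, and let $p=P(g^n)$. Lemma 3 and $16^{-J'}\le\lambda/L$ give

$$L\,\mathbb E\|\hat g-p\|^2\le2\lambda\|g^n-p\|^2+2Ls^2/\lambda^2.$$

By (25), $\mathbb EF(\hat g)-F^*\le4(M(g^n)-F^*)+2Ls^2/\lambda^2$. Taking expectations and using (28) proves (15). ■
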